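\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{NC}{(NC)}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Minimax Rates of Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hanneke and Kpotufe on
the minimax rate of classification from a source and a target sample, and on
the adaptive procedure that attains it. The only outside facts used are
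Hoeffding's inequality for random signs and Sauer's lemma.

For the upper-bound, we compare classifiers on a square-root scale, where one
error bound serves all pairs and no variance has to be estimated. For the
lower-bound, one application of Cauchy--Schwarz replaces Fano's inequality, the
packing and the divergence estimates. The lower-bound then holds for more
parameter values, and with probability exponentially close to one in the VC
dimension. We also correct a constant in its original statement.
\end{abstract}

\section{Introduction}
A learner holding $n_P$ labeled examples from a source $P$ and $n_Q$ from a
target $Q$ has to decide how far to trust each sample. Hanneke and Kpotufe
\cite{HK19} showed that, over a class of VC dimension $d$, the minimax target
excess error is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
\epsilon(\rho,\beta_P,\beta_Q)\doteq
\min\left\{1,\ \Big(\frac{d}{n_P}\Big)^{\frac{1}{(2-\beta_P)\rho}},\
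\Big(\frac{d}{n_Q}\Big)^{\frac{1}{2-\beta_Q}}\right\}.
\end{equation}
Here $\beta_P,\beta_Q$ measure label noise, and $\rho$ measures how well $P$
transfers to $Q$. Their result consists of a lower-bound
\cite[Theorem~1]{HK19}, and of an upper-bound for a procedure that knows none
of these parameters \cite[Theorem~3]{HK19}. We prove both from first
principles.

$\bullet$ {\bf Upper-bound.} The original proof quotes a uniform Bernstein
inequality with both empirical and true variances, and a further pair of
uniform inequalities to pass between the two. We work instead with the
quantity
\[
\sqrt{\prob(h\text{ is wrong},\ g\text{ is right})}-
\sqrt{\prob(g\text{ is wrong},\ h\text{ is right})}.
\]
It has the sign of the risk difference between $h$ and $g$, and one
symmetrization bounds its sampling error by a number that does not depend on
$h$ or $g$. This single estimate gives the same bound as in \cite{HK19}, for
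the same procedure. (Section~\ref{sec:upper})

$\bullet$ {\bf Lower-bound.} The original proof extracts a Varshamov--Gilbert
packing from a cube of distributions, bounds KL-divergences, reduces learning
to testing, and quotes a form of Fano's inequality. We compare the whole cube
with its center, where the data carry no information, by Cauchy--Schwarz. The
lower-bound for marginal exponents \cite[Theorem~2]{HK19}, originally given a
longer construction of its own, follows by substituting parameters.
(Section~\ref{sec:lower})

One correction is needed. Theorem~1 of \cite{HK19} is printed for distributions
satisfying the noise and transfer conditions with constant $C=1$, and in that
form it fails for some classes unless $\beta_P=\beta_Q=0$. We prove it for
every $C>1$, and for $C=1$ in that one case. Proposition~\ref{prop:one} shows
that no more is true in general.

\paragraph{Related Work.}
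Hanneke and Kpotufe extended their rates to many sources in \cite{HK22}, again
through KL-divergences and a uniform Bernstein inequality; there the constants
are taken to be at least $2$. The most streamlined treatment we know is their
reduction of transfer to confidence sets \cite{HK24}. It makes the transfer
step short, and leaves the work in showing that such sets are valid, which is
the part we shorten. The procedure we analyze is that of \cite{HK19}, as is the
plan of showing that the best source classifier is feasible and that feasible
classifiers are good for the target.

On the side of concentration, Bousquet and Zhivotovskiy \cite[Appendix~A]{BZ21}
split a loss difference into two indicators, and so derive fast rates from the
relative deviation bounds of Vapnik and Chervonenkis \cite{VC74}. We use the
same split, and up to constants our Lemma~\ref{lem:conc} also follows from
those bounds. Its proof adapts Portier's recent derivation of such bounds by
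Jensen's inequality \cite{Por26}. He symmetrizes a ratio, which calls for a
convexity lemma, a separate treatment of the two tails, and a third argument
for sets that miss the sample. With square roots, convexity is immediate and
there are no cases. Comparing two rules by their discordant counts goes back to
McNemar \cite{McN47}, and binomial tail bounds on the square-root scale to
Okamoto \cite{Oka58}. What we add is to analyze the transfer procedure directly
on that scale.

For the lower-bound, our cube is a rescaling of the one in \cite{HK19}. Its
one-sample form is classical, and is analyzed by Assouad's method in
\cite{MN06}. The tools we apply to it are also known: see \cite{DW13} for
lower-bounds without packings, \cite{CGZ16} for $\chi^2$ comparison with a
reference measure, and \cite{VJ18} for lower-bounds holding with probability
tending to one.

Finally, Hanneke, Wang and Xu \cite{HWX26} recently removed the logarithmic
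factor for a single distribution under Tsybakov noise, using a different
learner. We keep the logarithmic factor of \cite{HK19}.

\section{Setup and Definitions}
Let $\Hyp$ be a class of classifiers $\X\to\{0,1\}$ of VC dimension
$1\le d<\infty$. As usual, suprema over $\Hyp$ are assumed measurable. The
learner receives independent samples $S_P\sim P^{n_P}$ and $S_Q\sim Q^{n_Q}$.
If one is empty, its term in any bound is read as $\infty$.

\begin{definition}
For a distribution $D$ on $\X\times\{0,1\}$, write $R_D(h)\doteq D(h(X)\ne Y)$
and $D(h\ne g)\doteq D(h(X)\ne g(X))$. The {\bf excess error} of $h$ is
$\E_D(h)\doteq R_D(h)-\inf_{g\in\Hyp}R_D(g)$.
\end{definition}

We identify a sample $S$ with its empirical distribution, so that $R_S(h)$ is
an empirical risk and $S(h\ne g)$ an empirical disagreement.

\paragraph{Distributional Conditions.}
Noise is described by the Bernstein class condition, with exponents
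$\beta_P,\beta_Q\in[0,1]$ and constants $c_P,c_Q>0$ (here $0^0=1$).

\begin{NC}
For each $D\in\{P,Q\}$, the risk $R_D$ has a minimizer $h_D^*$ in $\Hyp$, and
\[
D(h\ne h_D^*)\le c_D\,\E_D(h)^{\beta_D}\qquad\text{for all }h\in\Hyp.
\]
\end{NC}

\paragraph{Two Classical Facts.}
\emph{Hoeffding's inequality} \cite{Hoe63}: for independent uniform signs
$\xi_i$, a real vector $v\ne0$ and $s\ge0$, we have
$\prob(\sum_i\xi_iv_i\ge s\|v\|_2)\le e^{-s^2/2}$.
\emph{Sauer's lemma} \cite{Sau72}: for $m\ge d$, the class $\Hyp$ induces at
most $(em/d)^d$ labelings of any set of at most $m$ points.

\section{Transfer-Exponents from $P$ to $Q$}
Both of the following notions are from \cite{HK19}.

\begin{definition}
The pair $(P,Q)$ has {\bf transfer-exponent} $\rho>0$, with constant $C_\rho$,
if
\begin{equation}\label{eq:rho}
\E_Q(h)^\rho\le C_\rho\,\E_P(h)\qquad\text{for all }h\in\Hyp.
\end{equation}
The value $\rho=\infty$ is allowed and imposes no condition.
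\end{definition}

\begin{definition}
The pair has {\bf marginal transfer-exponent} $\gamma>0$, with constant
$C_\gamma$, if $Q(h\ne h_P^*)^\gamma\le C_\gamma\,P(h\ne h_P^*)$ for all
$h\in\Hyp$.
\end{definition}

\section{Lower-Bounds}\label{sec:lower}

\begin{definition}[(NC) Class]
Let $\F(\rho,\beta_P,\beta_Q,C)$ consist of the pairs $(P,Q)$ satisfying (NC)
and \eqref{eq:rho} with these exponents, and with $c_P,c_Q,C_\rho\le C$.
\end{definition}

We hide $d-1$ random signs in the labels of a shattered set. If those labels
were fair coins, a learner would guess three quarters of the signs only with
exponentially small probability. The true law of the data is too close to the
fair-coin law to change this conclusion. Learners $\hat h=\hat h(S_P,S_Q)$ may
be improper throughout this section, whose proofs are in
Appendix~\ref{app:lower}.

\begin{theorem}[$\rho$ Lower-bound]\label{thm:rho}
Let $d\ge2$, $1\le\rho<\infty$, $\beta_P,\beta_Q\in[0,1]$ and $C>1$, and put
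$\kappa\doteq\min\{1/64,\,1-1/C\}$. For all $n_P,n_Q$ and every learner
$\hat h$, some $(P,Q)\in\F(\rho,\beta_P,\beta_Q,C)$ satisfies
\[
\prob\Big(\E_Q(\hat h)>\frac{\kappa}{4}\,\epsilon(\rho,\beta_P,\beta_Q)\Big)
\ \ge\ 1-e^{-(d-1)/32}.
\]
\end{theorem}

The right side always exceeds $0.03$, hence also the value $(3-2\sqrt2)/8$ of
\cite[Theorem~1]{HK19}. The restrictions $d\ge9$, $\beta_P,\beta_Q<1$ and
$\epsilon\le1/2$ made there are not needed. Because $\beta_Q=1$ is now allowed,
\cite[Theorem~2]{HK19} comes from the same construction.

\begin{theorem}[$\gamma$ Lower-bound]\label{thm:gamma}
Let $d\ge2$, $\beta_P,\beta_Q\in(0,1]$ and
$\max\{1/\beta_P,1/\beta_Q\}\le\rho<\infty$. For all $n_P,n_Q$ and every
learner $\hat h$, some $(P,Q)\in\F(\rho,\beta_P,\beta_Q,2)$ with marginal
transfer-exponent $\gamma=\rho\beta_P$ and $C_\gamma\le2$ satisfies
\[
\expec\,\E_Q(\hat h)\ \ge\ 10^{-4}\max\big\{
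\epsilon(\rho\beta_Q,\beta_P,\beta_Q),\ \epsilon(\rho,\beta_P,1)\big\}.
\]
\end{theorem}

The next statement is not used in the other proofs. It explains the condition
$C>1$.

\begin{proposition}[The Endpoint $C=1$]\label{prop:one}
If $\beta_P=\beta_Q=0$, Theorem~\ref{thm:rho} also holds with $C=1$ and
$\kappa=1/64$. If $\beta_P$ or $\beta_Q$ lies in $(0,1)$, and $\Hyp$ consists
of all classifiers on a domain of $d$ points, then no lower-bound of order
\eqref{eq:rate} holds with constant probability over
$\F(\rho,\beta_P,\beta_Q,1)$.
\end{proposition}

\section{Upper-Bounds}\label{sec:upper}
Let $B_{h,g}\doteq\{(x,y):h(x)\ne y=g(x)\}$. For any distribution $D$, true or
empirical, define
\[
\Delta_D(h,g)\doteq a-b,\qquad\text{where }\
a=\sqrt{D(B_{h,g})},\quad b=\sqrt{D(B_{g,h})}.
\]
Then $R_D(h)-R_D(g)=(a-b)(a+b)$ and $D(h\ne g)=a^2+b^2$. In particular,
\emph{$\Delta_D(h,g)$ has the sign of $R_D(h)-R_D(g)$}. Moreover, for $s,c>0$,
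\begin{align}
\Delta_D(h,g)\le s
&\quad\Longrightarrow\quad R_D(h)-R_D(g)\le s\sqrt{2D(h\ne g)},
\label{eq:small}\\
\Delta_D(h,g)>(c+1)s
&\quad\Longrightarrow\quad R_D(h)-R_D(g)>cs\sqrt{D(h\ne g)}+cs^2.
\label{eq:large}
\end{align}
The first line follows from $a+b\le\sqrt{2(a^2+b^2)}$. In the second, the risk
difference exceeds $cs(a+b)+s(a+b)$, and $a+b$ is at least both
$\sqrt{a^2+b^2}$ and $cs$.

\begin{lemma}\label{lem:conc}
For $\delta\in(0,1)$, let $A_n\doteq\frac{d}{n}L+\frac1n\ln\frac1\delta$, where
$L\doteq\max\{1,\ln(n/d)\}$. If $S\sim D^n$, then with probability at least
$1-\delta/3$,
\[
|\Delta_S(h,g)-\Delta_D(h,g)|\le12\sqrt{A_n}\qquad\text{for all }h,g\in\Hyp.
\]
\end{lemma}

\begin{proof}
Let $S'=(z_i')$ be an independent copy of $S=(z_i)$. Let $B$ range over the
sets $B_{h,g}$, and let $N_B,N_B'$ count the points of $S,S'$ in $B$. The
function $\phi(u,u')\doteq\exp\big((\sqrt u-\sqrt{u'})^2/4\big)$ is convex in
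$u'\ge0$, because $u+u'-2\sqrt{uu'}$ is. Since $\expec N_B'=nD(B)$, Jensen's
inequality gives
\begin{equation}\label{eq:jensen}
\expec\sup_B\phi\big(N_B,nD(B)\big)\le\expec\sup_B\phi(N_B,N_B').
\end{equation}
Draw independent uniform signs $\xi_i$, and swap $z_i$ with $z_i'$ when
$\xi_i=-1$; this preserves the law of $(S,S')$. Condition on the points before
swapping, fix $B$, and put $v_i\doteq\ind_B(z_i)-\ind_B(z_i')$. After the
swaps, $N_B-N_B'=\sum_i\xi_iv_i$ and $N_B+N_B'\ge\sum_iv_i^2$. So, with
$0/0=0$,
\[
\Big(\sqrt{N_B}-\sqrt{N_B'}\Big)^2\le\frac{(N_B-N_B')^2}{N_B+N_B'}
\le\frac{(\sum_i\xi_iv_i)^2}{\sum_iv_i^2}.
\]
By Hoeffding's inequality, $\prob_\xi(\phi(N_B,N_B')\ge t)\le2t^{-2}$ for
$t\ge1$, and therefore
$\expec_\xi\,\phi(N_B,N_B')\le1+\int_1^\infty2t^{-2}\,dt=3$.

By Sauer's lemma with $m=2\max\{n,d\}$, each of $h$ and $g$ labels the $2n$
points in at most $e^{3dL}$ ways, so the sets $B$ have at most $e^{6dL}$ traces
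on them. Summing over traces bounds \eqref{eq:jensen} by $3e^{6dL}$. By
Markov's inequality, with probability at least $1-\delta/3$,
\[
\sup_B\phi\big(N_B,nD(B)\big)\le9e^{6dL}/\delta\le e^{9nA_n}.
\]
This says that $|\sqrt{S(B)}-\sqrt{D(B)}|\le6\sqrt{A_n}$ for all $B$. Apply it
to $B_{h,g}$ and $B_{g,h}$.
\end{proof}

Fix a numerical constant $c\ge17$, and let $\tilde h$ minimize $R_{S_Q}$ over
$\Hyp$. The procedure of \cite{HK19} returns any solution $\hat h$ of the
following problem.

\begin{center}
\fbox{\begin{minipage}{4.7in}
Algorithm 1:
\begin{align}
&\text{Minimize}&&R_{S_P}(h)\ \text{ over }h\in\Hyp\nonumber\\
&\text{subject to}&&R_{S_Q}(h)-R_{S_Q}(\tilde h)\le
c\sqrt{S_Q(h\ne\tilde h)\,A_{n_Q}}+cA_{n_Q}.\label{eq:constraint}
\end{align}
\end{minipage}}
\end{center}

By \eqref{eq:small} and \eqref{eq:large}, the constraint amounts to a threshold
of order $\sqrt{A_{n_Q}}$ on $\Delta_{S_Q}(h,\tilde h)$. The empirical variance
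thus drops out of the analysis.

\begin{theorem}[Minimax Upper-Bound]\label{thm:upper}
Assume (NC), and let $(P,Q)$ have transfer-exponent $\rho\in(0,\infty]$. There
is a constant $K$, depending only on $c,\rho,C_\rho,\beta_P,c_P,\beta_Q,c_Q$,
such that with probability at least $1-\delta$ the output of Algorithm~1
satisfies
\[
\E_Q(\hat h)\le K\min\Big\{A_{n_P}^{\frac{1}{(2-\beta_P)\rho}},\
A_{n_Q}^{\frac{1}{2-\beta_Q}}\Big\}.
\]
\end{theorem}

\begin{proof}
Work on the event, of probability at least $1-2\delta/3$, that the conclusion
of Lemma~\ref{lem:conc} holds for both samples.

\emph{- The target rate.} We have
$\Delta_{S_Q}(\hat h,\tilde h)\le(c+1)\sqrt{A_{n_Q}}$ by \eqref{eq:constraint}
and \eqref{eq:large}, and $\Delta_{S_Q}(\tilde h,h_Q^*)\le0$ by the choice of
$\tilde h$. By the lemma,
\[
\Delta_Q(\hat h,\tilde h)\le(c+13)\sqrt{A_{n_Q}},\qquad
\Delta_Q(\tilde h,h_Q^*)\le12\sqrt{A_{n_Q}}.
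\]
Let $r\doteq\max\{\E_Q(\hat h),\E_Q(\tilde h)\}$. By (NC) and the triangle
inequality, each of these two pairs disagrees with $Q$-probability at most
$2c_Qr^{\beta_Q}$. Apply \eqref{eq:small} to each pair. The sum of the two
resulting bounds dominates both $\E_Q(\hat h)$ and $\E_Q(\tilde h)$, so
\[
r\le(2c+50)\sqrt{c_Q\,r^{\beta_Q}A_{n_Q}},\qquad\text{whence}\qquad
\E_Q(\hat h)\le r\le\big((2c+50)^2c_QA_{n_Q}\big)^{\frac1{2-\beta_Q}}.
\]

\emph{- The source rate.} For $\rho=\infty$ this bound is trivial, so let
$\rho<\infty$. Then \eqref{eq:rho} gives $\E_Q(h_P^*)=0$. Hence
$\Delta_Q(h_P^*,\tilde h)\le0$, and
$\Delta_{S_Q}(h_P^*,\tilde h)\le12\sqrt{A_{n_Q}}$ by the lemma. Since
$12\sqrt2<17\le c$, \eqref{eq:small} shows that $h_P^*$ satisfies
\eqref{eq:constraint}. Consequently $\Delta_{S_P}(\hat h,h_P^*)\le0$, and
$\Delta_P(\hat h,h_P^*)\le12\sqrt{A_{n_P}}$ by the lemma. Now \eqref{eq:small}
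and (NC) give
\[
\E_P(\hat h)\le17\sqrt{c_P\,\E_P(\hat h)^{\beta_P}A_{n_P}},
\qquad\text{whence}\qquad
\E_P(\hat h)\le\big(17^2c_PA_{n_P}\big)^{\frac1{2-\beta_P}}.
\]
Finally, $\E_Q(\hat h)\le(C_\rho\,\E_P(\hat h))^{1/\rho}$ by \eqref{eq:rho}.
\end{proof}

\begin{remark}[The Constant $c$]
In \cite{HK19}, $c$ is an unspecified constant large enough for the uniform
Bernstein inequality, so it may be taken to be at least $17$. Any smaller valid
choice is covered as well. We used $c\ge17$ only to make $h_P^*$ feasible, and
the validity of $c$ gives this directly, outside an event of probability
$\delta/3$ for which we have left room.
\end{remark}

\begin{remark}[The Logarithm]
Our $L$ is the factor $\log(\max\{n,d\}/d)$ of \cite{HK19}, with
$\log x=\max\{1,\ln x\}$ as in \cite{HK22}. The truncation has no effect for
$n\ge ed$. Some truncation is necessary: without it, the upper-bound would tend
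to $0$ along $n_P=n_Q=d\to\infty$, contradicting Theorem~\ref{thm:rho}.
\end{remark}

\appendix
\section{Lower-Bounds Proofs}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
Let $k\doteq d-1$, and let $x_0,\dots,x_k$ be shattered by $\Hyp$. Write
$\epsilon$ for the rate \eqref{eq:rate}, and set $t_P\doteq\epsilon^\rho$ and
$t_Q\doteq\epsilon$. For $D\in\{P,Q\}$ we then have $t_D\le1$ and
$n_Dt_D^{2-\beta_D}\le d\le2k$.

\emph{- The distributions.} For $\sigma\in\{-1,1\}^k$, and also for $\sigma=0$,
define $D_\sigma$ by
\[
D_\sigma(X=x_i)=\frac{\kappa\,t_D^{\beta_D}}{k},\qquad
D_\sigma(Y=1\mid X=x_i)=\frac{1+\sigma_i\,t_D^{1-\beta_D}}{2}
\qquad(1\le i\le k),
\]
with the remaining mass on $(x_0,1)$. For $\sigma\in\{-1,1\}^k$, choose
$h_\sigma\in\Hyp$ with $h_\sigma(x_0)=1$ and $h_\sigma(x_i)=(1+\sigma_i)/2$. It
is a Bayes classifier for both $P_\sigma$ and $Q_\sigma$. For any classifier
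$h$, let $w=w_\sigma(h)$ be the fraction of $x_1,\dots,x_k$ on which $h$
differs from $h_\sigma$. If $h(x_0)=1$, then
\begin{equation}\label{eq:cube}
\E_{D_\sigma}(h)=\kappa w\,t_D,\qquad
D_\sigma(h\ne h_\sigma)=\kappa w\,t_D^{\beta_D}.
\end{equation}
If $h(x_0)=0$, both quantities are larger by the mass of $x_0$, which is at
least $1-\kappa\ge1/C$.

\emph{- Membership in $\F(\rho,\beta_P,\beta_Q,C)$.} If $h(x_0)=1$, the
inequalities in (NC) and \eqref{eq:rho} hold with constant $1$, by
\eqref{eq:cube} and $(\kappa w)^\rho\le\kappa w\le(\kappa w)^{\beta_D}$. If
$h(x_0)=0$, they hold with constant $C$, because their right sides are then at
least $1$.

\emph{- Change of measure.} Let
$\Pi_\sigma\doteq P_\sigma^{n_P}\times Q_\sigma^{n_Q}$ and
$\Lambda_\sigma\doteq\mathrm d\Pi_\sigma/\mathrm d\Pi_0$, for
$\sigma\in\{-1,1\}^k$. Under $D_0$, the ratio $\mathrm dD_\sigma/\mathrm dD_0$
equals $1$ at $x_0$, and elsewhere equals $1\pm t_D^{1-\beta_D}$ with equal
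probabilities. Its second moment is thus $1+\kappa t_D^{2-\beta_D}$, and by
independence
\[
\expec_{\Pi_0}\Lambda_\sigma^2
=\prod_{D\in\{P,Q\}}\big(1+\kappa t_D^{2-\beta_D}\big)^{n_D}
\le e^{4\kappa k}\le e^{k/16}.
\]
Let $G_\sigma$ be the event $w_\sigma(\hat h)\le1/4$, that is,
$\sum_{i=1}^k\sigma_i(2\hat h(x_i)-1)\ge k/2$. For fixed data and uniform
$\sigma\in\{-1,1\}^k$, Hoeffding's inequality gives
$\expec_\sigma\ind_{G_\sigma}\le e^{-k/8}$. By Cauchy--Schwarz,
\[
\expec_\sigma\Pi_\sigma(G_\sigma)
=\expec_\sigma\expec_{\Pi_0}\big[\Lambda_\sigma\ind_{G_\sigma}\big]
\le\sqrt{e^{k/16}\,e^{-k/8}}=e^{-k/32}.
\]
So some $\sigma$ has $\Pi_\sigma(G_\sigma)\le e^{-k/32}$. Outside $G_\sigma$ we
have
$\E_{Q_\sigma}(\hat h)\ge\kappa\,w_\sigma(\hat h)\,\epsilon>\kappa\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Choose $\beta\in\{\beta_Q,1\}$ to maximize
$\epsilon\doteq\epsilon(\rho\beta,\beta_P,\beta)$. Since $\rho\beta\ge1$, the
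preceding construction with $C=2$ gives a pair in
$\F(\rho\beta,\beta_P,\beta,2)$ for which
$\expec\,\E_Q(\hat h)\ge0.03\,\epsilon/256\ge10^{-4}\epsilon$. This class is
contained in $\F(\rho,\beta_P,\beta_Q,2)$, because excess errors are at most
$1$ and $\beta_Q\le\beta\le1$. It remains to check the marginal exponent
$\gamma=\rho\beta_P\ge1$. If $h(x_0)=1$, then \eqref{eq:cube} gives
\[
Q(h\ne h_\sigma)^\gamma=(\kappa w\,\epsilon^\beta)^\gamma
\le\kappa w\,\epsilon^{\rho\beta\beta_P}=P(h\ne h_\sigma).
\]
If $h(x_0)=0$, then $2P(h\ne h_\sigma)\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $\beta_P=\beta_Q=0$, so that (NC) holds automatically with constant $1$,
and take $\kappa=1/64$ in the proof of Theorem~\ref{thm:rho}. Only
\eqref{eq:rho} for $h(x_0)=0$ needs a new check, and convexity gives
\[
\E_{Q_\sigma}(h)^\rho=(1-\kappa+\kappa w\epsilon)^\rho
\le1-\kappa+\kappa w\epsilon^\rho=\E_{P_\sigma}(h).
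\]

For the second claim, let $\beta_D\in(0,1)$ for some $D\in\{P,Q\}$, and take
any pair in $\F(\rho,\beta_P,\beta_Q,1)$. Applied to $h=1-h_D^*$, condition
(NC) reads $1\le(1-2R_D(h_D^*))^{\beta_D}$, so $R_D(h_D^*)=0$. The learner that
memorizes $S_D$ therefore has
\[
\expec\,\E_D(\hat h)\le\sum_{x\in\X}D(X=x)\big(1-D(X=x)\big)^{n_D}\le d/n_D.
\]
Give the other sample size $1$, let $n_D\ge d$, and fix any $c_0\in(0,1]$. The
event $\E_Q(\hat h)>c_0\,\epsilon(\rho,\beta_P,\beta_Q)$ implies
$\E_D(\hat h)>c_0^\rho\,(d/n_D)^{1/(2-\beta_D)}$, using \eqref{eq:rho} if
$D=P$ and $\rho\ge1$ if $D=Q$. By Markov's inequality, its probability is at
most $c_0^{-\rho}(d/n_D)^{(1-\beta_D)/(2-\beta_D)}$. This tends to $0$ as
$n_D\to\infty$, uniformly over the class.
\end{proof}

\end{document}
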